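# Annotating Bipartite Matchings and Sparse Unimodular Models within a Constant Factor of their Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels an error-free annotator must supply to determine a structured labeling. Let the feasible labelings be the set $S$ of 0/1 solutions of a totally unimodular system of equations on $n$ labels, and let $H=\log|S|$. We show that the MAP perturbation bound on $H$, which can be loose by a factor of order $\sqrt n$, becomes tight up to an absolute constant when only a suitable subset of the labels is perturbed. If each equation involves at most $k$ labels, we then give a randomized strategy that never errs and asks for $O(kH)$ labels in expectation. For bipartite perfect matchings with yes/no questions about spans, and for order-constrained segmentations with pixel questions, we obtain the optimal order $O(H)$ in polynomial time. For every totally unimodular system we obtain $O(kH\log^2 n)$ in polynomial time.

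## 1 Introduction

A segmentation or a word alignment consists of many labels that constrain one another, so a few well-chosen answers may determine the rest. If $S$ is the set of feasible labelings, any scheme of yes/no questions needs $\log_2|S|$ answers on average over $S$. One would like to approach this limit with simple questions, and without listing $S$.

Maji, Hazan and Jaakkola [19] proposed to guide annotation by an upper bound on the entropy, computed from randomly perturbed maximum a-posteriori (MAP) problems. They applied it to graph cuts and named matchings as a next target. Their approach raises two questions. Is the bound close to the entropy? Does the entropy measure the annotator's work?

In general both answers are negative, even when MAP is easy. An even cycle with $n$ edges has two perfect matchings, yet perturbing its edges gives a bound of order $\sqrt n$. For the second question, consider the equations $y_i+y_j+s_{ij}=1$ for $i<j\le m$. They have $m+1$ solutions on $n=\Theta(m^2)$ labels. Confirming the solution with $y=0$ takes $m/2$ questions, since each answer excludes at most two others.

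We show that both difficulties can be overcome when $S$ is defined by a totally unimodular system of equations. This is the structure that makes MAP tractable for bipartite matchings, paths, flows and closure problems. Write $H=\log|S|$, and assume that answers are correct and have unit cost.

1. **Entropy.** In polynomial time we can draw a subset of the labels whose perturbation bound is at least $H$ and has expectation $O(H)$. With unary potentials, the corresponding bound on the log-partition function is tight up to a constant change of temperature (Theorem 1).
2. **Annotation cost.** If each equation involves at most $k$ labels, $O(kH)$ single-label questions suffice in expectation (Corollary 2). This is optimal for fixed $k$, even among arbitrary yes/no questions.
3. **Computation.** An expected $O(H)$ questions can be chosen in polynomial time for bipartite perfect matchings, using span questions, and for closure models (Theorems 3 and 4). For every totally unimodular system, an expected $O(kH\log^2 n)$ can (Theorem 5).

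The main structural fact is that some set of labels determines all the others, while any two feasible labelings differ on only $O(H)$ of them. We prove this in Section 4, after discussing earlier work and fixing the framework. Section 5 combines it with linear programming duality to choose the questions.

## 2 Previous work

Perturb-max models are due to Papandreou and Yuille [20], the log-partition bound to Hazan and Jaakkola [11], and the entropy bound to [19]. Barvinok and Samorodnitsky [2] had earlier estimated $\log|S|$ by optimizing random logistic weights. Their estimate is within a constant factor when the members of $S$ have $O(\log|S|)$ ones. We show that every totally unimodular model has coordinates in which this holds.

The closest annotation result is the theorem of Linial and Saks [16]: an unknown ideal of a partial order can be found with $O(H)$ element queries. Their strategy is deterministic, but it uses counts of ideals. Approximating these counts is equivalent to #BIS [7], for which a recent algorithm takes time $\exp(\tilde O(n^{1/3}))$ [18]. Efficient strategies were given for trees, series-parallel orders and interval orders [8]. Allowing randomization, we extend the $O(H)$ bound to all totally unimodular systems with equations of bounded length, and attain it in polynomial time for all partial orders. We know of no earlier $O(H)$ bound for the perfect matchings of an arbitrary bipartite graph. The analogous problem of sorting under partial information was studied in [9] and solved in polynomial time in [15].

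General active learning methods are competitive up to a factor of order $\log|S|$ [3, 21], which here can be polynomial in $n$. They also list or sample the consistent labelings, as does [23]. A MAP oracle alone does not replace such access: Wu [24] shows that, for $H\approx n^\beta$ with $0<\beta<1$, online prediction with polynomially many oracle calls can require order $\sqrt{nH}$ mistakes.

Alternating a predictor with certificates for its guesses is classical [13, 17]. The usual analysis pays the product of the mistake bound and the certificate size. Our certificates let us pay their sum.

## 3 Annotation framework

A *unimodular model* is a set
$$S=\{y\in\{0,1\}^n: Ay=b\},$$
where $b$ is integral and $A$ is totally unimodular, that is, all its square subdeterminants are $0$ or $\pm1$. We assume $|S|\ge2$. Logarithms are natural, so $H=\log|S|$ is the entropy of the uniform prior. We write $k$ for the largest number of nonzero entries in a row of $A$.

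The annotator holds $z\in S$ and reveals $z_j$ when asked about label $j$. A strategy may be randomized, and stops only when one consistent labeling remains. Our bounds on its expected number of questions hold for every $z$.

We use three standard facts [22, Chapter 19].

* **(U1)** The polytope $P=\{x\in[0,1]^n:Ax=b\}$ is the convex hull of $S$. For an integral objective, the dual linear program has an integral optimum, computable in polynomial time.
* **(U2)** Total unimodularity is preserved by pivoting, by deleting or negating rows and columns, and by appending an identity matrix.
* **(U3)** (Ghouila-Houri) Any set of columns of a totally unimodular matrix can be signed so that their sum has entries in $\{0,\pm1\}$.

A *frame* is a set $B$ of labels such that $u\mapsto u_B$ is a bijection from $\ker A$ to $\mathbb R^B$. Frames are the bases of a matroid, and a labeling in $S$ is determined by its values on a frame. The inverse map is $u=Gu_B$, where $G$ is totally unimodular by (U2) and its rows in $B$ form the identity. Set
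$$d_B(y,y')=\sum_{i\in B}|y_i-y'_i|,\qquad \Delta_B=\max_{y,y'\in S}d_B(y,y').$$

A *predictor* holds a guess $f\in\{0,1\}^n$, which need not be feasible. It changes the guess only after a *correction*, meaning a label $j$ with $f_j\ne z_j$. It has *mistake bound* $M$ if it receives at most $M$ corrections in expectation, however they are chosen.

## 4 MAP perturbations on a frame

Let $\theta$ be an affine function of $y$, and let $Z(\theta)=\sum_{y\in S}e^{\theta(y)}$. For independent zero-mean Gumbel variables $\gamma_i(0),\gamma_i(1)$, define
$$W_B(\theta)=E_\gamma\max_{y\in S}\Big\{\theta(y)+\sum_{i\in B}\gamma_i(y_i)\Big\}.$$
Then $U_B=W_B(0)$ is the uncertainty measure of [19], with the noise confined to $B$.

**Theorem 1** *Let $C=1122$. Given a unimodular model and a rational affine potential $\theta$, one can draw a random frame $B$ in polynomial time such that $\log Z(\theta)\le W_B(\theta)$ always, and*
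$$E_B\,W_B(\theta)\le C\log Z(\theta/C).$$
*For $\theta=0$, the frame also satisfies $E\Delta_B\le1620H$.*

The proof rests on a lower bound for entropy. Its scale-by-scale construction follows the usual method for rounding with totally unimodular matrices.

**Lemma 1** *Let $x\in P$ and $a_i(x)=\min\{x_i,1-x_i\}$. There are a frame $B$ and a random labeling $Y\in S$ with mean $x$ whose Shannon entropy satisfies*
$$\sum_{i\in B}a_i(x)\le 280\,H(Y).$$

**Proof:** Write $a_i=a_i(x)$. Scan the labels in nondecreasing order of $a_i$. Keep a label if, as a linear function on $\ker A$, it is independent of those already kept. The resulting frame satisfies
$$G_{ji}\ne0\ \Longrightarrow\ a_i\le a_j. \tag{1}$$

For each power of two $\delta$, let $B_\delta=\{i\in B:2\delta\le a_i<4\delta\}$. Independently for each nonempty $B_\delta$, choose a uniformly random subset of it. Sign the corresponding columns of $G$ by (U3), sum them, and multiply the sum by a uniform random sign. This gives a vector $g^\delta\in\ker A\cap\{0,\pm1\}^n$ with mean zero, whose support within $B$ is exactly the chosen subset.

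Put $u=\sum_\delta\delta g^\delta$. By (1), $g^\delta_j\ne0$ implies $\delta\le a_j/2$. Summing a geometric series gives $|u_j|\le a_j$, so $x+u\in P$. By (U1) we may draw $Y\in S$ with $E[Y\mid u]=x+u$. In particular $EY=x$.

For $i\in B_\delta$ write $u_i=\delta\xi_i$, where $\xi_i\in\{0,\pm1\}$. Order all these indices and set $\sigma_i^2=E\,\mathrm{Var}(\xi_i\mid\xi_{<i})$. The blocks $\xi_{B_\delta}$ are independent, and each determines its random subset. Hence
$$\sum_{i\in B_\delta}H(\xi_i\mid\xi_{<i})\ge|B_\delta|\log2.$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [5]. By Jensen's inequality,
$$\frac1{|B_\delta|}\sum_{i\in B_\delta}\sigma_i^2\ \ge\ \frac2{\pi e}-\frac1{12}\ >\ \frac17. \tag{2}$$

Fix $i\in B_\delta$. Exchanging the two values of $Y_i$ if necessary, assume $x_i=a_i$. Given $\xi_{\le i}$, the label $Y_i$ has mean $p=x_i+\delta\xi_i$. Given only $\xi_{<i}$, its mean is $q=x_i+\delta E[\xi_i\mid\xi_{<i}]$. Both means are at most $5\delta$. The relative entropy between these Bernoulli laws is at least $(p-q)^2/(2\max\{p,q\})$, so
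$$I(Y_i;\xi_i\mid\xi_{<i})\ge\delta\sigma_i^2/10.$$
The chain rule and (2) now give
$$H(Y)\ge I(Y;\xi)\ge\sum_iI(Y_i;\xi_i\mid\xi_{<i})\ge\sum_\delta\frac{\delta|B_\delta|}{70}\ge\frac1{280}\sum_{i\in B}a_i.\qquad\square$$

**Proof of Theorem 1:** For any potential on $\{0,1\}^B$, possibly with values $-\infty$, the expected maximum under unary Gumbel noise is at least the log-partition function [11]. Since projection to a frame is injective on $S$, this gives the lower bound.

Let $y^0$ maximize $\theta$ on $S$. Adding a constant to $\theta$ shifts both sides of the upper bound equally, so assume $\theta(y^0)=0$. Put $F=\log Z(\theta/C)$. Every random labeling with mean $x$ satisfies $H(Y)+\theta(x)/C\le F$, by the Gibbs variational principle. Let $\mathcal T$ be the convex hull of the indicator vectors of frames. Lemma 1 yields
$$\max_{x\in P}\ \min_{\tau\in\mathcal T}\Big\{\sum_i\tau_ia_i(x)+\frac{280}C\theta(x)\Big\}\le280F.$$
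The expression is concave in $x$ and linear in $\tau$, so one $\tau$ works for all $x$. Taking $x=(y+y^0)/2$ gives
$$\sum_i\tau_i|y_i-y^0_i|+\frac{280}C\theta(y)\le560F\qquad\text{for all }y\in S. \tag{3}$$
To compute such a $\tau$, minimize over $\mathcal T$ the maximum of the left side. That maximum is a MAP problem with unary potentials, and $\mathcal T$ is a matroid base polytope. The ellipsoid method therefore solves this in polynomial time [10].

Swap rounding [4] converts a point $\tau$ of a matroid base polytope, in polynomial time, into a random base $B$ with $\Pr(J\subseteq B)\le\prod_{i\in J}\tau_i$ for every set $J$. Summing over the subsets $J$ of the labels where $y$ and $y^0$ differ gives
$$E\,2^{d_B(y,y^0)}\le\exp\Big(\sum_i\tau_i|y_i-y_i^0|\Big).$$
Since $\theta\le0$ on $S$ and $\frac12-\frac{280}C\ge\frac1C$, inequality (3) implies
$$E_B\sum_{y\in S}e^{\theta(y)/2}\,2^{d_B(y,y^0)}\le e^{560F}\sum_{y\in S}e^{\theta(y)/C}=e^{561F}. \tag{4}$$

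In the definition of $W_B$, subtract the zero-mean variable $\sum_{i\in B}\gamma_i(y_i^0)$. Two independent Gumbel variables satisfy $Ee^{(\gamma-\gamma')/2}=\pi/2<2$. Using $\max_y t_y\le2\log\sum_ye^{t_y/2}$ and Jensen's inequality, we get
$$W_B(\theta)\le2\log\sum_{y\in S}e^{\theta(y)/2}\,2^{d_B(y,y^0)}.$$
By (4), the expectation over $B$ is at most $1122F$. For $\theta=0$, (4) also gives $E\max_yd_B(y,y^0)\le561H/\log2\le810H$. The diameter is at most twice this maximum. $\square$

**Corollary 1** *For every unimodular model, $\log|S|$ can be approximated within an absolute constant factor, with high probability, in polynomial time.*

**Proof:** Always $U_B\ge H$, and $U_B\le2CH$ with probability at least $1/2$. Draw several frames, estimate each $U_B$ by averaging perturbed MAP values, and keep the smallest. Polynomially many samples suffice, since each value has second moment $O(n^2)$ and mean at least $\log2$. $\square$

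## 5 Active annotation

A frame can have far more than $H$ labels, so we cannot afford to ask for all of them. Instead we use its diameter to measure progress. Let $V\subseteq S$ be the set of labelings consistent with the answers so far.

**Lemma 2** *Let $f\in V$ and $R=\max_{y\in V}d_B(y,f)$. In polynomial time one can find integers $\ell_j\ge0$, supported on the unasked labels, such that $\sum_j\ell_j=R$ and*
$$d_B(y,f)\le\sum_j\ell_j|y_j-f_j|\qquad\text{for all }y\in V. \tag{5}$$

**Proof:** Form $A'$ by deleting the columns of asked labels and negating those with $f_j=1$. The substitution $u_j=|y_j-f_j|$ identifies $V$ with the 0/1 solutions of $A'u=0$. Let $c$ be the indicator of the unasked labels in $B$. By (U1), (U2) and duality,
$$R=\max\{c^\top u:A'u=0,\ 0\le u\le1\}=\min\Big\{\sum_j\ell_j:\ell+A'^\top\pi\ge c,\ \ell\ge0\Big\},$$
and the minimum has an integral solution. Multiplying its constraint by a feasible $u$ gives (5). $\square$

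Fix a frame and a predictor. While $|V|>1$, the strategy performs the first step that applies.

* **(a)** If the guess $f$ contradicts a known answer, correct the predictor. No question is asked.
* **(b)** If $f$ violates an equation, ask for all labels in that equation.
* **(c)** Otherwise $f\in V$. Compute $R\ge1$ and $\ell$ from Lemma 2. Ask for one label drawn with probabilities $\ell_j/R$. Independently, with probability $1/R$, ask for the whole support of $\ell$.

**Theorem 2** *On a unimodular model, with frame $B$ and a predictor of mistake bound $M$, this strategy asks at most*
$$\max\{k,8\}\,M+4\Delta_B$$
*questions in expectation. It runs in polynomial time if the predictor's total work is polynomial.*

**Proof:** Every step of type (b) or (c) asks a new label, so there are at most $n$ such steps. A step of type (b) costs at most $k$. It exposes an error in $f$, because $z$ satisfies the equation. A step of type (c) costs at most $2$ in conditional expectation, because the support of $\ell$ has at most $R$ labels.

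Call a step of type (c) *far* if $\sum_j\ell_j|z_j-f_j|\ge R/4$, and *near* otherwise. A far step exposes an error with probability at least $1/4$. Each step that exposes an error supplies a correction to the current guess, so the step counts satisfy
$$EN_{\rm b}+\tfrac14EN_{\rm far}\le M.$$

Before a near step, the $d_B$-diameter of $V$ is at least $R$, since $f\in V$. Suppose the whole support is asked. Every surviving $y$ agrees with $z$ on it, so (5) gives $d_B(y,f)<R/4$. The new diameter is then less than $R/2$. This happens with probability $1/R$, so a near step lowers the diameter by at least $1/2$ in conditional expectation. The diameter never increases, and hence $EN_{\rm near}\le2\Delta_B$.

The expected cost is at most $k\,EN_{\rm b}+2EN_{\rm far}+2EN_{\rm near}$, which gives the bound. Apart from the predictor's work, the steps and the test $|V|>1$ require only linear programming. $\square$

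**Corollary 2** *Every unimodular model has a strategy that asks $O(kH)$ questions in expectation.*

**Proof:** Predict each label by majority over the labelings consistent with the corrections [17]. Each correction removes at least half of them, so $M\le\log_2|S|$. Apply Theorem 2 with the frame that Theorem 1 gives for $\theta=0$. $\square$

The dependence on $k$ is necessary up to a factor $\log k$: the single equation $y_1+\dots+y_k=1$ has $H=\log k$ and requires $\Omega(k)$ questions. For a nonuniform prior $p$, weighted majority makes at most $\log_2(1/p(z))$ mistakes. The cost averaged over $p$ is then $O(kH(p)+\Delta_B)$.

At the price of a logarithm, integrality of the relaxation can replace total unimodularity.

**Corollary 3** *Let $A$ be any matrix with at most $k$ nonzero entries per row. If all vertices of $P$ are integral, some strategy asks $O((k+\log n)H)$ questions in expectation.*

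**Proof:** Use the majority predictor, and Hamming distance on all labels in place of $d_B$. Faces of $P$ are integral, so the proof of Lemma 2 still supplies real weights $\ell$. Let $N=\lceil8(H+1)\rceil$. Change the last instruction of (c): with probability $1/N$, ask for $N$ independent draws from $\ell/R$. Steps of type (b) and far steps are counted as before.

A labeling $y$ with $\sum_j\ell_j|y_j-z_j|>R/8$ survives the $N$ draws with probability at most $e^{-H-1}$. With probability at least $1/2$, none survives. In a near step, (5) then places every survivor within $3R/8$ of $f$, so the diameter falls to at most $3/4$ of its value. This can occur $O(1+\log n)$ times, giving $EN_{\rm near}=O(H(1+\log n))$. $\square$

### 5.1 Matchings and closure models

For these two families we can build efficient predictors with $M=O(H)$. Both take a majority vote over fresh samples from a distribution on the labelings consistent with the corrections. Such a predictor is corrected at most $n$ times. With polynomially many samples per guess, all its marginal estimates are accurate within $1/6$ with probability at least $1-1/n$. On that event, each correction reveals a value of probability at most $2/3$. The complementary event adds at most $1$ to $M$.

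Consider first a bipartite graph with ordered sides, such as the candidate links between two sentences. A *span question* asks whether the partner of a given vertex lies in a given interval of the other side.

**Theorem 3** *An unknown perfect matching of a bipartite graph with $N\ge2$ perfect matchings can be identified in polynomial time with $O(\log N)$ span questions in expectation.*

**Proof:** For each vertex, build a rooted binary tree whose leaves are its incident edges, in order. Give every tree node a binary label, sharing each leaf between the trees of its two endpoints. On the left side, impose "sum of children minus parent equals $0$" at every internal node, and "root equals $1$". On the right side, impose the negatives of the same equations.

Every column has one entry $+1$ and one entry $-1$. The matrix is thus the incidence matrix of a directed graph, so it is totally unimodular, with $k\le3$. Its 0/1 solutions correspond bijectively to perfect matchings, and each label is the answer to a span question.

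A correction deletes the edges inside or outside one span. The consistent labelings are therefore the perfect matchings of a subgraph. These can be sampled within any inverse-polynomial total variation distance of uniform in polynomial time [14]. The resulting predictor has $M\le\log_{3/2}N+1$. Apply Theorems 1 and 2. $\square$

A *closure model* consists of all $y\in\{0,1\}^n$ with $y_u\le y_v$ whenever $u\prec v$ in a given partial order. Examples include star-shaped segmentations and regions below a surface of bounded slope. Its MAP problem is a minimum cut. Adding the labels $y_v-y_u$ makes it a unimodular model with $k\le3$.

Here perturb-max samples can replace uniform ones. The proof combines the Gumbel clamping argument of [1, 12] with a search that settles one variable at a time, as in Fredman's method [9].

**Theorem 4** *An unknown labeling of a closure model can be identified in polynomial time with $O(H)$ single-label questions in expectation.*

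**Proof:** Let $w$ be the size of a largest antichain. Its subsets generate distinct labelings, so $w\le\log_2|S|$. By Dilworth's theorem, we can partition the order into $w$ chains in polynomial time. Let $t_c(y)$ count the ones in chain $c$. Give each value of each $t_c$ an independent zero-mean Gumbel variable, and set
$$W(V)=E\max_{y\in V}\sum_c\gamma_c(t_c(y)).$$
The score is affine in $y$, by telescoping along each chain. Its maximizer $y^*$ under the current corrections is therefore found by one minimum cut.

We have $W(V)\ge0$ for nonempty $V$. Also $2\log Ee^{\gamma/2}=\log\pi-0.577\ldots<1$, so the exponential moment estimate used in Theorem 1 gives $W(S)\le2H+w$.

A correction restricts one $t_c$ to a set $J$, leaving $V'\subseteq V$. Condition on the noise of the other chains. Let $m_t$ be their best total score in $V$ subject to $t_c=t$, or $-\infty$ if there is no such labeling. The conditional expected maxima over $V$ and $V'$ differ by
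$$\log\sum_te^{m_t}-\log\sum_{t\in J}e^{m_t}=-\log\Pr\big(t_c(y^*)\in J\mid\text{other noise}\big).$$
Jensen's inequality gives $W(V)-W(V')\ge-\log\Pr(y^*\in V')$. Majority vote over samples of $y^*$ therefore has
$$M\le(2H+w)/\log(3/2)+1=O(H).$$

To choose questions, take an undetermined chain and pad it with a known $0$ at the bottom and a known $1$ at the top. Somewhere the guess has a $0$ immediately followed by a $1$. Ask for these two labels. Either we obtain a correction, or the chain is determined. The expected total is at most $2(M+w)=O(H)$. $\square$

### 5.2 General unimodular models

In general we use an entropy projection on the frame. A single correction may barely move this projection. Total unimodularity shows that this cannot happen often.

**Theorem 5** *For every unimodular model and frame $B$, there is a polynomial-time predictor with mistake bound $O(\Delta_B\log^2n)$, where $n\ge2$. Hence the model can be annotated in polynomial time with $O(kH\log^2n)$ questions in expectation.*

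**Proof:** Flip labels so that $0\in S$, which preserves total unimodularity. Then $z=Gz_B$, and $z_B$ has at most $\Delta_B$ ones. For nonnegative vectors on $B$, write
$$K(v\|v')=\sum_i\big(v_i\log(v_i/v'_i)-v_i+v'_i\big).$$
Start from $v^0=(1/n,\dots,1/n)$. After corrections at $j_1,\dots,j_t$, let $v^t$ minimize $K(v\|v^0)$ subject to $v\ge0$ and $(Gv)_{j_s}=z_{j_s}$ for $s\le t$. This is a convex program. Compute $Gv^t$ within $1/6$ in each coordinate, and guess the nearer of $0$ and $1$. No label is corrected twice, so the number $T$ of corrections is at most $n$.

The values $\kappa_t=K(v^t\|v^0)$ are nondecreasing, and are at most $K(z_B\|v^0)\le\Phi:=\Delta_B\log n+1$. For $s\le t$, the vector $v^t$ is feasible at time $s$. The Pythagorean inequality for entropy projections [6] gives $K(v^t\|v^s)\le\kappa_t-\kappa_s$. Since $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$,
$$\big\|\sqrt{v^t}-\sqrt{v^s}\big\|_2^2\le\kappa_t-\kappa_s. \tag{6}$$

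Let $m_i=\max_t\sqrt{v_i^t}$. We bound $m$ by the Rademacher–Menshov argument. Each interval $(0,t]$ is a union of dyadic intervals, at most one of each length. For a fixed length, (6) shows that the squared increments of $\sqrt v$, summed over intervals and coordinates, total at most $\Phi$. The triangle inequality over the lengths gives
$$\|m\|_2\le1+(1+\log_2n)\sqrt\Phi\le(2+\log_2n)\sqrt\Phi.$$

Let $D$ be the matrix with columns $v^t-v^{t-1}$ for $1\le t\le T$, and let $D_i$ be its rows. We have $|v_i^t-v_i^{t-1}|\le2m_i\big|\sqrt{v_i^t}-\sqrt{v_i^{t-1}}\big|$. By Cauchy–Schwarz and (6),
$$\sum_{i\in B}\|D_i\|_2\le2\|m\|_2\sqrt\Phi\le2(2+\log_2n)\Phi. \tag{7}$$

Let $G_J$ consist of rows $j_1,\dots,j_T$ of $G$. The matrix $G_JD$ is triangular, since each update preserves the earlier corrections. Its diagonal entries have absolute value at least $1/3$, since each corrected guess was wrong. All minors of $G$ have absolute value at most $1$. The Cauchy–Binet formula and Hadamard's inequality therefore give
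$$3^{-T}\le|\det G_JD|\le\sum_{I\subseteq B,\ |I|=T}\ \prod_{i\in I}\|D_i\|_2\le\frac1{T!}\Big(\sum_{i\in B}\|D_i\|_2\Big)^T.$$
Using $T!\ge(T/e)^T$ and (7), we obtain $T\le6e(2+\log_2n)\Phi=O(\Delta_B\log^2n)$. The annotation bound follows from Theorems 1 and 2. $\square$

## 6 Conclusion and future work

In a unimodular model with equations of bounded length, three quantities agree up to constant factors: the entropy $\log|S|$, the MAP perturbation uncertainty on a suitable frame, and the optimal expected number of single-label questions in the worst case. For bipartite matchings with span questions, and for closure models, this cost is attained in polynomial time.

Three questions remain. We do not know whether the factor $\log^2n$ in Theorem 5 can be removed; by Theorem 2, an efficient predictor with $O(H)$ mistakes would suffice. We also do not know whether Corollary 2 holds for deterministic strategies. Finally, our guarantees assume correct answers of unit cost, and extending them to the region-dependent costs of [19] is open.
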